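# Fisher Information and Sharp Variance-Explained Sensitivity Contours in Linear Mediation Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensitivity analyses for mediation convert the fractions of mediator and outcome error variance explained by a hypothetical confounder into a bias. The conversion uses only second moments. We ask whether such a confounder exists when the whole error distribution must be reproduced. In the constant-slope model with sequential ignorability given the confounder, it often does not.

We give the exact identified set for natural effects under a bound on the mediator fraction. When the regression with independent errors fits the observed distribution, we also determine the two-parameter contour, to first order in the mediator fraction. The outcome fraction $y$ in the usual formula is replaced by a function $\Lambda(y)$ of the outcome error density. It satisfies $\Lambda(y)\le\min(y,1/J)$ and $\Lambda(1)=1/J$, where $J$ is the efficiency of density-score estimation relative to ordinary least squares. With the outcome fraction unrestricted, error shape therefore reduces the worst-case bias by the same factor as the standard error. For densities with a jump, the bias has a smaller order altogether.

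We construct a uniformly asymptotically valid test for a bound on the mediator fraction. It attains the local power envelope without knowledge of the error density. In a bimodal example, an error correlation that the usual contour permits with 4% of the mediator variance requires at least 37%.

**Keywords:** causal mediation; Fisher information; omitted variable bias; partial identification; sensitivity analysis

## 1 Introduction

Randomizing a treatment does not remove confounding between a mediator and an outcome. Imai, Keele and Yamamoto (2010) measure this confounding by the correlation $\rho$ between two structural errors. Following Imbens (2003), they interpret it through $\rho^2=R_M^2R_Y^2$, where the factors are the fractions of error variance explained by an unmeasured confounder. The resulting contour plots are a standard part of mediation analysis.

Kim (2026) combines these plots with estimation by error-density scores. If the outcome error has variance $v_Y$ and location Fisher information $J_Y$, the scores divide the asymptotic variance of the outcome slopes by $J=v_YJ_Y\ge1$ relative to ordinary least squares (OLS), as in Bickel (1982). In that article the contours remain a moment calculation, with no latent distribution specified, and the estimated correlation that cancels an indirect effect hardly changes. This leaves a population question open. *Which points of the contour plot can a confounder actually produce, given the shape of the errors?*

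The closest results concern omitted-variable bounds. Zhang and Ding (2022) extend the bounds of Cinelli and Hazlett (2020) to mediation and prove that an omitted least-squares regressor attains them. That regressor need not restore ignorability. Chernozhukov et al. (2026) use nonparametric $R^2$ measures in a model for conditional means. They prove sharpness for homoscedastic Gaussian residuals and note that other distributions may allow tighter bounds. Ohnishi and Li (2026) obtain sharp mediation bounds with different sensitivity parameters.

A separate literature obtains identification from non-Gaussianity (Hoyer et al., 2008; Lewbel, Schennach and Zhang, 2024; Nath and Yuan, 2026). It writes the errors as sums of latent components that are independent, at least to a given order. Here the confounder may have any dimension and may change both error distributions in any way. Two further precedents are Rosenbaum (2010), who shows that sensitivity in an odds-ratio model depends on the test statistic and the error law, and the analyses of local misspecification by Armstrong and Kolesár (2021) and Bonhomme and Weidner (2022). These do not determine the attainable $R^2$ values.

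We make three contributions. First, we find the exact identified set under a bound on $R_M^2$. Second, we derive the sharp first-order contour in both $R^2$ parameters, for every outcome error density with finite information. This is the main result, and it shows that the variance-based interval can be too wide by an arbitrarily large factor. Third, we give a test that realizes the improvement for a bound on $R_M^2$ and is locally optimal.

Section 2 develops the identified sets and Section 3 the inference. Section 4 gives an illustration, followed by a discussion. The Supplementary Material contains the longer proofs in the same order.

## 2 Identified sets under latent sequential ignorability

### 2.1 Model and sensitivity preliminaries

We observe covariates $X$, a binary treatment $T$, a mediator $M$ and an outcome $Y$. The conditional means of $M$ and $Y$ given $T=t$ and $X$ are
$$
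m_t(X)=\alpha_2+\beta_2t+\xi_2^{\mathsf T}X,\qquad q_t(X)=a_t+d_t^{\mathsf T}X .
$$
Put $U=M-m_T(X)$ and $W=Y-q_T(X)$. As in the reduced-form model of Kim (2026, Section 4.1), $U$ has the same law in both arms, with variance $v_M$. Within each arm, $(U,W)$ is independent of $X$ and has a finite, nonsingular covariance matrix.

We use the structural model of that article's Section S8,
$$
M(t)=m_t(X)+U_t,\qquad Y(t,m)=q_t(X)+b_t\{m-m_t(X)\}+E_t, \tag{1}
$$
together with consistency. The natural indirect effects are $\delta_t=\beta_2b_t$. The natural direct effects are $\zeta_{1-t}=\tau-\delta_t$, where $\tau=\mathbb E\{q_1(X)-q_0(X)\}$. Only the slopes $b_t$ are unidentified.

**Assumption 1 (Latent sequential ignorability).** There is an unmeasured pretreatment variable $C$ such that $0<\Pr(T=1\mid X)<1$ and, for $t,t'\in\{0,1\}$,
$$
T\perp\!\!\!\perp(C,U_0,U_1,E_0,E_1)\mid X,\qquad U_t\perp\!\!\!\perp E_{t'}\mid(C,X).
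$$

The strength of $C$ in arm $t$ is measured by
$$
R_M^2=\frac{\operatorname{Var}\{\mathbb E(U_t\mid C,X)\}}{v_M},\qquad
R_Y^2=\frac{\operatorname{Var}\{\mathbb E(E_t\mid C,X)\}}{\operatorname{Var}(E_t)} .
$$
When both conditional means are linear in a scalar $C$, these are the axes of the usual plot.

From now on we fix an arm $t$ and take distributions within it. Let $\mathcal B(r,y)$ be the set of slopes $b_t$ in models that satisfy (1) and Assumption 1, reproduce the observed distribution, and have $R_M^2\le r$ and $R_Y^2\le y$. The identified sets for $\delta_t$ and $\zeta_{1-t}$ are $\beta_2\mathcal B(r,y)$ and $\tau-\beta_2\mathcal B(r,y)$.

### 2.2 Exact sets under a bound on the mediator fraction

We say that a variable $C$, possibly defined on an enlarged probability space, *separates* $(U,E)$ if $U\perp\!\!\!\perp E\mid C$. Its two fractions are defined as above, without $X$. For a candidate slope $b$, put
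$$
\rho(b)=\operatorname{Corr}(U,W-bU),\qquad
\Gamma(b)=\frac{\operatorname{Var}\{\mathbb E(U\mid W-bU)\}}{v_M}\ \ge\ \rho(b)^2 .
$$

**Proposition 1 (Exact identified set).** *A slope $b$ belongs to $\mathcal B(r,y)$ if and only if some variable separates $(U,W-bU)$ with $R_M^2\le r$ and $R_Y^2\le y$. In particular,*
$$
\mathcal B(r,1)=\{b:\Gamma(b)\le r\},\qquad
\mathcal B(r,y)\subseteq\{b:\Gamma(b)\le r,\ \rho(b)^2\le ry\}. \tag{2}
$$

*Proof.* Under Assumption 1, $(U_t,E_t)$ has the law of $(U,W-b_tU)$ in arm $t$, and $(C,X)$ separates it.

Conversely, take a triple $(U_t,E_t,C_t)$ in which $(U_t,E_t)$ has this law and $C_t$ separates it. In the other arm choose any slope, form the corresponding pair, and set $C_{1-t}=E_{1-t}$. Draw the two triples independently of each other and of $(X,T)$. With $C=(C_0,C_1)$, model (1) satisfies Assumption 1, reproduces the observed distribution and has the prescribed fractions.

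Now let $C$ separate $(U,E)$, where $E=W-bU$. Then $\mathbb E(U\mid E)=\mathbb E\{\mathbb E(U\mid C)\mid E\}$, so $\Gamma(b)\le R_M^2$. Equality holds for $C=E$. Also $\mathbb E(UE)=\mathbb E\{\mathbb E(U\mid C)\mathbb E(E\mid C)\}$, so $\rho(b)^2\le R_M^2R_Y^2$. ∎

Using a potential outcome as the confounder is a familiar device (Robins, Rotnitzky and Scharfstein, 2000). Optimization over separating variables goes back to Wyner (1975), with mutual information as the cost.

If $\beta_2\ne0$, Proposition 1 says that cancelling the indirect effect requires a mediator fraction of $\Gamma(0)$, the nonparametric $R^2$ of $U$ on $W$. The usual contour requires only the linear $R^2$, which is $\rho(0)^2$.

### 2.3 The attainable contour under independent errors

The confounder $C=E$ has $R_Y^2=1$, so it does not describe the interior of the plot. We study the interior when the primary regression model of Kim (2026) fits.

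**Assumption 2 (Independent regression error).** $W=b^\circ U+\epsilon_Y$, where $\epsilon_Y\perp\!\!\!\perp U$, $\operatorname{Var}(\epsilon_Y)=v_Y$ and $\mathbb EU^4<\infty$.

This assumption restricts only the observed distribution. The regression slope $b^\circ$ need not be causal.

Let $V=\epsilon_Y/\sqrt{v_Y}$. If $V$ has an absolutely continuous density $f$, write $s=-f'/f$ and $J=\mathbb E\,s(V)^2=v_YJ_Y$. Otherwise set $J=\infty$. Define the standardized bias $\theta=(b^\circ-b)\sqrt{v_M/v_Y}$. In units with $v_M=v_Y=1$, the structural error and its correlation with $U$ are
$$
E_\theta=V+\theta U,\qquad \rho=\theta/\sqrt{1+\theta^2}.
$$

The equality $\mathcal B(r,1)=\{b:\rho(b)^2\le r\}$ holds for all $r$ exactly when both errors are Gaussian, by a known characterization of linear regression (see Akyol, Viswanatha and Rose, 2012). Indeed, it requires $\mathbb E(U\mid E_\theta)$ to be linear for every $\theta$. For the characteristic functions this reads $\varphi_U'(\theta x)\varphi_V(x)=\theta\varphi_V'(x)\varphi_U(\theta x)$. Dividing by $\theta$ and letting $\theta\to0$ shows that $V$ is Gaussian, and the identity then shows that $U$ is too.

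For $J<\infty$ and $0<y\le1$, define
$$
\frac1{\Lambda(y)}=\inf\Big\{\mathbb EA^2:\ \mathbb E(A\mid V)=s(V),\ \ \operatorname{Var}\{\mathbb E(V\mid A)\}\le y\Big\}. \tag{3}
$$
The infimum is over joint laws of $(V,A)$ with $V\sim f$, and we call $A$ *feasible for $y$* if it meets the two constraints. Thus $A$ is an unbiased randomization of the score that explains at most a fraction $y$ of the error variance.

The second constraint says that $\mathbb E\{2Vk(A)-k(A)^2\}\le y$ for every bounded continuous $k$. Hence (3) is a linear program in the joint law. It does not involve the mediator error.

**Proposition 2 (Sharp first-order contour).** *Suppose Assumption 2 holds and $J<\infty$. Fix $y\in(0,1]$, and let $r_*(\theta,y)$ be the infimum of $R_M^2$ over variables that separate $(U,E_\theta)$ with $R_Y^2\le y$. Then*
$$
\lim_{\theta\to0}\frac{r_*(\theta,y)}{\theta^2}=\frac1{\Lambda(y)} . \tag{4}
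$$
*Consequently, with $\Delta=\{r\,\Lambda(y)\,v_Y/v_M\}^{1/2}$, for every $\varepsilon\in(0,1)$ and all sufficiently small $r>0$,*
$$
\{b:|b-b^\circ|\le(1-\varepsilon)\Delta\}\ \subseteq\ \mathcal B(r,y)\ \subseteq\ \{b:|b-b^\circ|\le(1+\varepsilon)\Delta\}. \tag{5}
$$

Section S2 gives the proof. The confounders constructed there reproduce the observed distribution exactly and make the errors exactly conditionally independent. Only their two fractions are evaluated asymptotically.

To first order, the attainable contour is therefore
$$
\rho^2=R_M^2\,\Lambda(R_Y^2).
$$
The next result compares it with $\rho^2=R_M^2R_Y^2$.

**Proposition 3 (Shape of the contour).** *Suppose $J<\infty$.*

*(a) $\Lambda(y)$ is nondecreasing, $\Lambda(y)/y$ is nonincreasing, and*
$$
y/J\ \le\ \Lambda(y)\ \le\ \min(y,1/J). \tag{6}
$$
*In particular $\Lambda(1)=1/J$, and $\Lambda(y)=y$ for all $y$ if and only if $V$ is Gaussian.*

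*(b) $\Lambda(y)/y\to1$ as $y\to0$.*

*(c) If $V$ has an independent $N(0,g)$ summand, then $\Lambda(y)=y$ for $y\le g$.*

*(d) If $s(V)$ takes two values, then $\Lambda(y)=\min(y,1/J)$ for all $y$.*

*(e) If $V$ is bounded, then $\Lambda(y)<y$ for all $y$.*

The proof is in Section S3. Part (d) covers Laplace densities and the bimodal densities proportional to $\exp(-L\,\big||z|-a\big|)$, for which $J$ can be arbitrarily large.

With the outcome fraction unrestricted, the half-width of the identified set for $\delta_t$ or $\zeta_{1-t}$ is asymptotic to
$$
|\beta_2|\sqrt{\frac{r}{v_MJ_Y}},\qquad\text{compared with}\qquad |\beta_2|\sqrt{\frac{r\,v_Y}{v_M}} \tag{7}
$$
for the variance-based bound. The replacement of $v_Y$ by $J_Y^{-1}$ is the same one that produces the precision gain in Kim (2026, Proposition 2).

The improvement is not uniform over the plot. By part (b), it disappears as the outcome fraction tends to zero. By (6), the usual contour is too pessimistic by a factor of at least $\sqrt{Jy}$ once $y>1/J$.

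### 2.4 Irregular error distributions

When the information is infinite, the familiar square-root dependence on $R_M^2$ fails.

**Proposition 4 (Change of order).** *Suppose Assumption 2 holds, and put $\overline\Delta(r)=\sup\{|b-b^\circ|:b\in\mathcal B(r,1)\}$.*

*(a) If $J=\infty$, then $\overline\Delta(r)=o(\sqrt r)$ as $r\to0$.*

*(b) If $V$ has a density of bounded variation with at least one jump, there are constants $0<c_1<c_2$ such that $c_1r\le\overline\Delta(r)\le c_2r$ for all small $r$.*

Part (b) includes centered exponential and uniform errors. Section S4 gives the proof.

## 3 Density-score inference for the identified set

### 3.1 Test statistic and feasible scores

Suppose the arm contains $n$ independent observations. We test the hypothesis $b\in\mathcal B(r,1)$.

Put $Z_i=Y_i-bM_i$. Let $\Pi$ be the projection in $\mathbb R^n$ onto the intercept and covariate columns. Choose scores $H=(H_1,\dots,H_n)$ that are arbitrary functions of $\{(Z_i,X_i)\}_{i\le n}$ and, if desired, of an independent auxiliary sample. Define
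$$
w=\frac{(I-\Pi)H}{\|(I-\Pi)H\|},\qquad \widehat U=(I-\Pi)M,\qquad
\widehat v=\frac{\|\widehat U\|^2}n,\qquad
\widehat\sigma^2=\max\Big(\widehat v,\sum_iw_i^2\widehat U_i^2\Big).
$$
For $0<\alpha<1/2$, the one-sided test rejects when $w$ is defined, $\max_i|w_i|\le n^{-1/3}$, and
$$
S=\sum_iw_iM_i\ >\ (1+n^{-1/7})\sqrt{nr\widehat v}+z_{1-\alpha}\widehat\sigma . \tag{8}
$$
Here $z_{1-\alpha}$ is a quantile of the standard normal distribution function $\Phi$. The first term allows for confounding and the second for sampling error. Bounding explained variance from below through an arbitrary working fit is also the principle of Zhang and Janson (2020).

We consider two choices of scores.

*Regression scores* estimate $\mathbb E(M\mid Z,X)$ on an auxiliary sample whose size tends to infinity. They use an $L^2$-consistent method, which exists without smoothness assumptions (Stone, 1977), and are truncated at $\pm n^{1/8}$.

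*Density scores* require no auxiliary sample. With $\widehat e=(I-\Pi)Z$, set $H_i=\widehat s(\widehat e_i)$, where
$$
\widehat s=\arg\min_{h\in\mathcal H}\Big[\frac1n\sum_i\{h(\widehat e_i)^2-2h'(\widehat e_i)\}+n^{-1/4}\|h\|_{\mathcal H}^2\Big]. \tag{9}
$$
Here $\mathcal H$ is the reproducing kernel Hilbert space with kernel $\exp\{-(z-z')^2/2\}$. This is penalized score matching (Cox, 1985; Hyvärinen, 2005).

### 3.2 Validity and local power relative to OLS

Fix $b$, the dimension of $X$ and a constant $\kappa$. Let $\mathcal P(r)$ consist of all laws with linear $\mathbb E(M\mid X)$ whose mediator residual $U$ has variance $v_M>0$ and satisfies
$$
\mathbb EU^4\le\kappa v_M^2,\qquad \mathbb E\{\mathbb E(U\mid Z,X)^2\}\le rv_M .
$$
By Proposition 1, this class contains every reduced-form law with $b\in\mathcal B(r,1)$ that obeys the moment bound. It does not require Assumption 2, homoscedasticity or the existence of densities.

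**Proposition 5 (Validity, consistency and optimality).**

*(a) For any choice of scores,*
$$
\limsup_{n\to\infty}\ \sup_{0\le r\le1}\ \sup_{P\in\mathcal P(r)}P(\text{reject})\le\alpha .
$$

*For (b) and (c), assume the reduced-form model, $\mathbb EU^4\le\kappa v_M^2$, $\mathbb E\|X\|^6<\infty$ and nonsingular $\operatorname{Var}(X)$.*

*(b) With regression scores, the rejection probability tends to one at every fixed law and $r$ for which $b\notin\mathcal B(r,1)$.*

*(c) Suppose Assumption 2 holds with $J<\infty$. Let $r=c^2/n$ with $c\ge0$, and let $b^\circ=b+\lambda/\sqrt{nv_MJ_Y}$, with $m_t$, $q_t$ and the laws of $X$, $U$ and $\epsilon_Y$ fixed. With density scores, the rejection probability tends to*
$$
\Phi(\lambda-c-z_{1-\alpha}). \tag{10}
$$
*For $\lambda>c$, no sequence of tests with uniform asymptotic level $\alpha$ over $\mathcal P(c^2/n)$ has greater limiting power. With the OLS scores $H=Z$ and no cap on the weights, the limit is $\Phi(\lambda/\sqrt J-c-z_{1-\alpha})$.*

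Section S5 gives the proof. For the same local power against the same confounding bound, OLS needs a slope difference $\sqrt J$ times as large.

Applying (8) to $H$ and $-H$ at level $\alpha/2$, and retaining the slopes that neither test rejects, gives an asymptotic confidence set for $b_t$. A Bonferroni combination with intervals for $\beta_2$ and $\tau$ gives sets for the natural effects.

## 4 Bimodal-error illustration

One example can be evaluated without a small-bias approximation. Let $U$ be standard Gaussian, and let $V$ be the symmetric bimodal error in the simulations of Kim (2026). Then $V=aD+G$, where $D$ is a symmetric sign and $G\sim N(0,g)$ is independent of $D$, with
$$
g=\frac{0.45^2}{0.45^2+1.7^2}\approx0.0655,\qquad a^2=1-g .
$$

Let $I(\nu)$ be the Fisher information of $Q=aD+N(0,\nu)$. Its score is $\mathbb E(Q-aD\mid Q)/\nu$, so $I(\nu)=\{\nu-\mathbb E\operatorname{Var}(aD\mid Q)\}/\nu^2$. With $\phi_\nu$ the $N(0,\nu)$ density,
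$$
\mathbb E\operatorname{Var}(aD\mid Q)=a^2e^{-a^2/(2\nu)}\int\phi_\nu(z)\operatorname{sech}(az/\nu)\,dz .
$$
Bounding $\phi_\nu$ by its maximum gives
$$
1-\sqrt{\frac{\pi a^2}{2\nu}}\;e^{-a^2/(2\nu)}\ \le\ \nu I(\nu)\ \le\ 1 . \tag{11}
$$
Hence $15.21<J<15.28$, and Proposition 3 gives
$$
\min(y,0.0654)\le\Lambda(y)\le\min(y,0.0658).
$$
To first order, a confounder explaining all of the outcome error can do almost no more damage than one explaining 6.6% of it.

For any $\theta\ne0$, Gaussian integration by parts shows that $\mathbb E(U\mid E_\theta)$ is $\theta$ times the score of $E_\theta$. Thus $\Gamma=\theta^2I(g+\theta^2)$, and (11) bounds from below the mediator fraction that is needed.

Conversely, the Gaussian pair $(U,G+\theta U)$ has squared correlation $r_\theta=\theta^2/(g+\theta^2)$. For each $r\in[r_\theta,1]$, it is separated by a jointly Gaussian $C$, independent of $D$, whose squared correlations with the two coordinates are $r$ and $r_\theta/r$. This $C$ also separates $(U,E_\theta)$, with $R_M^2=r$ and $R_Y^2=\rho^2/r$. The usual contour is therefore attained exactly for $r\ge r_\theta$.

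**Table 1** Mediator fractions needed to produce a given error correlation. The last two columns are analytic bounds, rounded outward.

| $\lvert\rho\rvert$ | Smallest $R_M^2$ on the usual contour | No confounder exists below | Usual contour is attained from |
|---|---|---|---|
| 0.05 | 0.0025 | 0.036 | 0.037 |
| 0.10 | 0.010 | 0.132 | 0.134 |
| 0.20 | 0.040 | 0.370 | 0.389 |
| 0.30 | 0.090 | 0.496 | 0.602 |

Suppose an indirect effect vanishes at $|\rho|=0.2$. The usual plot suggests that a confounder explaining 20% of each error variance could cancel it. Table 1 shows that no such confounder exists. The smallest common bound on the two fractions that allows cancellation lies between 37% and 39%.

## 5 Discussion

The correlation that cancels an indirect effect depends on second moments only, which explains its stability in Kim (2026). The strength that a confounder needs in order to produce this correlation depends on the whole error distribution. To imitate a small slope, the confounder must make the conditional mean of the mediator error follow the outcome score. The variance required to do so is proportional to the Fisher information.

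The gain relies on the constant slope in (1) and on conditional independence in Assumption 1. We make no claim for models that restrict only conditional means or allow slopes to vary between individuals. If $\mathcal B(r,1)$ is empty, either the bound $r$ is too small or these structural assumptions fail. We have not reanalyzed the JOBS II data, whose discrete scales and variance diagnostics in Kim (2026) make Assumption 2 doubtful.

The one-parameter set in (2) is exact, whereas the general two-parameter result is a limit as $r\to0$ with $y$ fixed. The exact two-parameter region for an arbitrary density remains open, as does optimal testing under both bounds. The constants in (8) and (9) were chosen for the asymptotic proofs, and their finite-sample performance has not been assessed.

## Supplementary Material

Sections S1–S4 use Assumption 2 and units with $v_M=v_Y=1$. We regard $\Gamma$ as a function of $\theta$ and set $0/0=0$.

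### S1 Preliminary lemmas

When $V$ has density $f$, define
$$
p_\theta(z)=\mathbb Ef(z-\theta U),\qquad N_\theta(z)=\mathbb E\{Uf(z-\theta U)\}.
$$
Then $p_\theta$ is the density of $E_\theta$, and $\Gamma=\int N_\theta^2/p_\theta$.

Let $\widetilde U$ be an independent copy of $U$. Write $F=\sqrt{f(z-\theta U)}$ and $\widetilde F=\sqrt{f(z-\theta\widetilde U)}$. Since $\mathbb EU=0$,
$$
N_\theta=\tfrac12\mathbb E\{(U-\widetilde U)(F-\widetilde F)(F+\widetilde F)\}.
$$
Cauchy–Schwarz and $\mathbb E(F+\widetilde F)^2\le4p_\theta$ give, for any density,
$$
N_\theta^2/p_\theta\le\mathbb E\{(U-\widetilde U)^2(F-\widetilde F)^2\}. \tag{S1}
$$

If $J<\infty$, then $f'$ is integrable, so $f$ is bounded and uniformly continuous. The function $\sqrt f$ has the $L^2$ derivative $-s\sqrt f/2$, taken to be zero where $f=0$. Integration by parts gives $\mathbb Es(V)=0$, $\mathbb E\{Vs(V)\}=1$ and $\mathbb E\{s(V)h(V)\}=\mathbb Eh'(V)$ for $h\in C_c^\infty$.

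The appearance of Fisher information in weak-signal limits is familiar in information theory (see Guo, Shamai and Verdú, 2005). We need the following form.

**Lemma S1.** *If $J<\infty$, then as $\theta\to0$, $p_\theta\to f$ uniformly and $N_\theta/(\theta\sqrt{p_\theta})\to s\sqrt f$ in $L^2(dz)$. In particular, $\Gamma/\theta^2\to J$.*

*Proof.* The first claim follows from boundedness and uniform continuity of $f$. Differentiability of translations in $L^1$ and dominated convergence give
$$
N_\theta/\theta=\mathbb E\big[U\{f(\cdot-\theta U)-f\}/\theta\big]\to-f'\quad\text{in }L^1 .
$$
For fixed $(U,\widetilde U)$, the function $(F-\widetilde F)/\theta$ converges in $L^2(dz)$ to $(U-\widetilde U)s\sqrt f/2$. Its squared norm is at most $J(U-\widetilde U)^2/4$. Since $\mathbb EU^4<\infty$, the right side of (S1), divided by $\theta^2$, converges in $L^1$ to $\mathbb E(U-\widetilde U)^4s^2f/4$.

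Every sequence $\theta\to0$ has a subsequence along which both $L^1$ limits hold almost everywhere. Along it, $N_\theta/(\theta\sqrt{p_\theta})\to s\sqrt f$ almost everywhere. On $\{f>0\}$ this follows from the first limit, and on $\{f=0\}$ from the second. The generalized dominated convergence theorem, with the bound (S1), gives convergence in $L^2$. ∎

**Lemma S2.** *If $J<\infty$, then $\Lambda(py)\ge p\Lambda(y)$ for $p,y\in(0,1]$, and (6) holds.*

*Proof.* Let $A$ be feasible for $y$, and let $B$ be an independent Bernoulli$(p)$ variable. Then $A'=BA/p$ has $\mathbb E(A'\mid V)=s(V)$ and $\mathbb EA'^2=\mathbb EA^2/p$. Also
$$
\operatorname{Var}\{\mathbb E(V\mid A')\}\le\operatorname{Var}\{\mathbb E(V\mid B,BA)\}\le py .
$$
This proves the first claim.

Jensen's inequality gives $\mathbb EA^2\ge J$. Moreover,
$$
1=\mathbb E(VA)=\mathbb E\{\mathbb E(V\mid A)A\}\le(y\,\mathbb EA^2)^{1/2}. \tag{S2}
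$$
These are the two upper bounds in (6). Since $A=s(V)$ is feasible for $y=1$, we have $\Lambda(1)=1/J$. The first claim then gives the lower bound. ∎

### S2 Proof of Proposition 2

**Lower bound.** Suppose that $\theta_n\to0$ and that $C_n$ separates $(U,E_{\theta_n})$, with $R_Y^2\le y$ and $R_M^2/\theta_n^2\to\ell<\infty$. Put $A_n=\mathbb E(U\mid C_n)/\theta_n$.

For $h\in C_c^\infty$, conditional independence and $\mathbb E\{Uh(V)\}=0$ give
$$
\mathbb E\{A_nh(E_{\theta_n})\}=\mathbb E\Big[U\,\frac{h(V+\theta_nU)-h(V)}{\theta_n}\Big]\to\mathbb Eh'(V).
$$
For bounded continuous $k$,
$$
\mathbb E\{2E_{\theta_n}k(A_n)-k(A_n)^2\}\le\mathbb E\{\mathbb E(E_{\theta_n}\mid C_n)^2\}\le y(1+\theta_n^2).
$$

The pairs $(E_{\theta_n},A_n)$ are bounded in $L^2$. They are therefore uniformly integrable, and a subsequence converges in law to a pair $(V,A)$. Passing to the limit yields
$$
\mathbb EA^2\le\ell,\qquad \mathbb E\{Ah(V)\}=\mathbb Eh'(V),\qquad \mathbb E\{2Vk(A)-k(A)^2\}\le y . \tag{S3}
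$$
Up to this point we have not used $J<\infty$. When $J<\infty$, the middle identity says that $\mathbb E(A\mid V)=s(V)$. Thus $A$ is feasible for $y$, and $\ell\ge1/\Lambda(y)$.

**Construction of a confounder.** Fix $y'<y$ and let $A$ be feasible for $y'$, with $\mathbb EA^2<\infty$. We split the law of $(U,E_\theta)$ into a mixture of product measures indexed by $A$ and a nonnegative remainder. On the remainder, the confounder reveals $E_\theta$.

Let $\mu$ be the law of $U$, and let $\mathsf Q$ be the law of $(V,A)$. For $L>0$ define
$$
K=\{z:|z|\le L,\ f(z)\ge1/L\},\qquad \chi(z,a)=\mathbf 1\{z\in K,\ |a|\le L\}.
$$
Write $\chi=\chi(V,A)$ and $\chi_j(z)=\mathbb E(A^j\chi\mid V=z)$ for $j=0,1$.

Fix $\gamma\in(0,1)$. Choose a function $\omega:\mathbb R\to[0,\gamma]$ with bounded support and $\int u\,\omega\,d\mu=0$, and put $\omega_j=\int u^j\omega\,d\mu$. We can make $\omega_0$ and $\omega_2$ arbitrarily close to $\gamma$. To do so, take $\gamma$ times the indicator of a long symmetric interval, and scale it down on one half-line so that the first moment vanishes. The scaling factor tends to one as the interval grows, because $\mathbb EU=0$.

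Consider the measure
$$
\sigma(du,dz,da)=\omega(u)(1+\theta ua)\,\mu(du)\;\chi(z,a)\,\mathsf Q(dz,da). \tag{S4}
$$
It is nonnegative for small $|\theta|$. With respect to $\mu(du)\,dz$, its $(u,z)$-marginal has density
$$
\omega(u)f(z)\{\chi_0(z)+\theta u\chi_1(z)\},
$$
while the law $\pi_\theta$ of $(U,E_\theta)$ has density $f(z-\theta u)$.

The first density vanishes outside $\operatorname{supp}\omega\times K$, and on that set it is at most $\gamma\{1+O(|\theta|)\}f(z)$. On the same set, $f(z-\theta u)/f(z)\to1$ uniformly. Since $\gamma<1$, the difference $\sigma'$ between $\pi_\theta$ and the $(u,z)$-marginal of $\sigma$ is a nonnegative measure for small $|\theta|$.

Define the law of $(U,E_\theta,C)$ as the sum of $\sigma$, with $C=(1,a)$, and $\sigma'$, with $C=(0,z)$. Its $(U,E_\theta)$-marginal is exactly $\pi_\theta$. Given $C=(1,a)$, the law factorizes by (S4). Given $C=(0,z)$, the variable $E_\theta$ is constant. Hence $C$ separates $(U,E_\theta)$.

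**The outcome fraction.** Only the labels $(1,a)$ contribute to $\mathbb E\operatorname{Var}(E_\theta\mid C)$. The $(z,a)$-marginal of $\sigma$ is $\omega_0\chi\mathsf Q$. Therefore
$$
R_Y^2=1-\frac{\omega_0D_L}{1+\theta^2},\qquad
D_L=\mathbb E(V^2\chi)-\mathbb E\bigg[\frac{\mathbb E(V\chi\mid A)^2}{\mathbb E(\chi\mid A)}\bigg].
$$
As $L\to\infty$, $\chi\uparrow1$ almost surely, and the ratio in brackets is bounded by $\mathbb E(V^2\mid A)$. Thus
$$
D_L\to1-\operatorname{Var}\{\mathbb E(V\mid A)\}\ge1-y' .
$$
Fix $L$ and $\gamma$ with $1-\gamma D_L<y$. Then $R_Y^2<y$ whenever $\omega_0$ is close enough to $\gamma$ and $|\theta|$ is small enough.

**The mediator fraction.** On the label $(1,a)$ we have $\mathbb E(U\mid C)=\theta a\omega_2/\omega_0$. The label $(0,z)$ has density $p_\theta-\omega_0\chi_0f$, and the corresponding first moment of $U$ is $N_\theta-\theta\omega_2\chi_1f$. Hence
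$$
\frac{R_M^2}{\theta^2}=\frac{\omega_2^2}{\omega_0}\mathbb E(A^2\chi)+\int\frac{(N_\theta/\theta-\omega_2\chi_1f)^2}{p_\theta-\omega_0\chi_0f}\,dz .
$$

Outside $K$ we have $\chi_0=\chi_1=0$, and Lemma S1 applies directly. On $K$, the denominator converges uniformly to $f(1-\omega_0\chi_0)\ge(1-\gamma)/L$, and Lemma S1 gives $N_\theta/\theta\to sf$ in $L^2$. Consequently,
$$
\lim_{\theta\to0}\frac{R_M^2}{\theta^2}=\frac{\omega_2^2}{\omega_0}\mathbb E(A^2\chi)+\mathbb E\bigg[\frac{\{s(V)-\omega_2\chi_1(V)\}^2}{1-\omega_0\chi_0(V)}\bigg].
$$

Now let $\omega_0,\omega_2\to\gamma$. Because $s(V)=\mathbb E(A\mid V)$, the right side tends to
$$
\gamma\mathbb E(A^2\chi)+\mathbb E\bigg[\frac{\mathbb E\{A(1-\gamma\chi)\mid V\}^2}{\mathbb E(1-\gamma\chi\mid V)}\bigg]
\ \le\ \gamma\mathbb E(A^2\chi)+\mathbb E\{A^2(1-\gamma\chi)\}=\mathbb EA^2,
$$
where the inequality is conditional Cauchy–Schwarz. Taking the infimum over $A$ and using Lemma S2,
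$$
\limsup_{\theta\to0}\frac{r_*(\theta,y)}{\theta^2}\le\frac1{\Lambda(y')}\le\frac{y}{y'\Lambda(y)} .
$$
Letting $y'\uparrow y$ proves (4).

**The identified set.** If $b\in\mathcal B(r,y)$, then (2) gives $\theta^2\le r/(1-r)$. So $\theta\to0$ uniformly over the set as $r\to0$. The inequality $r_*(\theta,y)\le r$ and (4) then give the outer inclusion in (5).

If $0<\theta^2\le(1-\varepsilon)^2r\Lambda(y)$, then (4) gives $r_*(\theta,y)<r$ for small $r$, and Proposition 1 shows that $b\in\mathcal B(r,y)$. For $\theta=0$, a constant $C$ suffices. This proves the inner inclusion. ∎

### S3 Proof of Proposition 3

**(a)** The feasible set in (3) grows with $y$, so $\Lambda$ is nondecreasing. Lemma S2 gives (6) and the monotonicity of $\Lambda(y)/y$. By (6), $\Lambda(y)=y$ for all $y$ exactly when $J=1$. Since $\mathbb E\{Vs(V)\}=1$, this means $s(V)=V$ almost surely, which characterizes the Gaussian density.

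**(b)** Fix $\varepsilon\in(0,1/2)$. Choose a bounded function $s_0$ with $\mathbb Es_0(V)=0$ and $\mathbb E\{s(V)-s_0(V)\}^2\le\varepsilon^2$. Then $c_0=\mathbb E\{Vs_0(V)\}$ lies within $\varepsilon$ of one.

Put $p=\varepsilon y$, and define $a>0$ by $(1-p)a^2=c_0^2/\{(1-\varepsilon)y\}$. With probability $p$, independently of $V$, set $A=\{s(V)-s_0(V)\}/p$. Otherwise set $A=\pm a$ with conditional probabilities
$$
\frac12\Big\{1\pm\frac{s_0(V)}{(1-p)a}\Big\}.
$$
These are probabilities for small $y$, since $a\to\infty$. By construction, $\mathbb E(A\mid V)=s(V)$.

In the second branch, the conditional mean of $V$ given $A=\pm a$ is $\pm c_0/\{(1-p)a\}$. Revealing the branch can only increase the explained variance, so
$$
\operatorname{Var}\{\mathbb E(V\mid A)\}\le p+\frac{c_0^2}{(1-p)a^2}=y,\qquad
y\,\mathbb EA^2\le\varepsilon+\frac{(1+\varepsilon)^2}{1-\varepsilon}.
$$
Let $y\to0$ and then $\varepsilon\to0$, and use $\Lambda(y)\le y$.

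**(c)** Let $G\sim N(0,g)$ be the independent summand, and put $A=G/g$. Gaussian integration by parts gives $\mathbb E\{Ah(V)\}=\mathbb Eh'(V)$, so $\mathbb E(A\mid V)=s(V)$. Also $\mathbb E(V\mid A)=G$ and $\mathbb EA^2=1/g$. Thus $\Lambda(g)=g$, and (a) extends the equality to smaller $y$.

**(d)** Take $A=s(V)$. Every centered function of a centered two-valued variable is a multiple of it. Since $\mathbb E(VA)=1$, we obtain $\mathbb E(V\mid A)=A/J$, which has variance $1/J$. Hence $\Lambda(1/J)=1/J$, and (a) determines $\Lambda$ everywhere.

**(e)** Applying the weak-limit argument for (S3) to a minimizing sequence shows that the infimum in (3) is attained. If $\Lambda(y)=y$, a minimizer gives equality in (S2), so $A=\mathbb E(V\mid A)/y$.

If $V$ is bounded, it follows that $A$ is bounded, and so is $s(V)=\mathbb E(A\mid V)$. Then $|f'|$ is at most a constant multiple of $f$ almost everywhere. By Gronwall's inequality, $f$ vanishes nowhere, which contradicts the boundedness of $V$. ∎

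### S4 Proof of Proposition 4

By (2), it suffices to study $\Gamma$ as $\theta\to0$.

**(a)** Suppose $\Gamma/\theta^2$ is bounded along a sequence $\theta\to0$. Apply (S3) along a subsequence with $C=E_\theta$. It gives $\{\mathbb Eh'(V)\}^2\le\ell\,\mathbb Eh(V)^2$ for every $h\in C_c^\infty$. Such an inequality implies that $V$ has an absolutely continuous density with information at most $\ell$ (Huber, 1981, Chapter 4, Theorem 4.2). So $J=\infty$ forces $\Gamma/\theta^2\to\infty$, and the claim follows.

**(b)** Since $(\sqrt x-\sqrt{x'})^2\le|x-x'|$, integrating (S1) gives
$$
\Gamma\le|\theta|\operatorname{TV}(f)\,\mathbb E|U-\widetilde U|^3 .
$$

For the reverse bound, let $f$ jump at $z_0$. Replacing $U$ by $-U$ if necessary, take $\theta>0$. Choose $0\le h\in C_c^\infty$ whose primitive $\bar h(u)=\int_{-\infty}^uh$ is not constant on the support of $U$. Then $\mathbb E\{U\bar h(U)\}>0$.

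The function $\psi(x)=\mathbb E\{Uh(x+U)\}$ is integrable, with $\int\psi=0$ and $\int_{-\infty}^0\psi=\mathbb E\{U\bar h(U)\}$. Put $H_\theta=h\{(E_\theta-z_0)/\theta\}$. Dominated convergence gives
$$
\frac{\mathbb E(UH_\theta)}\theta=\int\psi(x)f(z_0+\theta x)\,dx\ \to\ \{f(z_0-)-f(z_0+)\}\,\mathbb E\{U\bar h(U)\}\ne0 .
$$
Also $\mathbb EH_\theta^2\le\theta\|f\|_\infty\int h^2$. Hence $\Gamma\ge\{\mathbb E(UH_\theta)\}^2/\mathbb EH_\theta^2$ is at least a constant multiple of $\theta$ for small $\theta$. Thus $\Gamma$ has exact order $|\theta|$, and (2) gives the claim. ∎

### S5 Proof of Proposition 5

Let $\mathcal F$ be generated by $\{(Z_i,X_i)\}_{i\le n}$ and the auxiliary sample. Put $u_i=\mathbb E(U_i\mid Z_i,X_i)$ and $\varsigma_i=U_i-u_i$. Given $\mathcal F$, the weights are fixed and the $\varsigma_i$ are independent and centered. Since $\Pi w=0$,
$$
S=\sum_iw_iu_i+\sum_iw_i\varsigma_i .
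$$

**(a) Uniform validity.** Take any sequence of bounds $r$ and laws in $\mathcal P(r)$, and rescale so that $v_M=1$. Set $w=0$ when it is undefined or violates the cap.

We first control the residuals. Since $\mathbb E(U\mid X)=0$,
$$
\mathbb E(\|\Pi U\|^2\mid X_1,\dots,X_n)\le\operatorname{tr}(\Pi)\max_i\mathbb E(U_i^2\mid X_i)=O_p(n^{1/2})
$$
by the fourth-moment bound. Hence $\widehat v=1+O_p(n^{-1/2})$, and
$$
\sum_iw_i^2(\widehat U_i-U_i)^2\le n^{-2/3}\|\Pi U\|^2=o_p(1). \tag{S5}
$$

Next consider the confounding term, which vanishes if $r=0$. For $r>0$, put $t_n=n^{-1/6}\sqrt{nr}$. The sum $\sum_iu_i^2\mathbf 1(|u_i|\le t_n)$ has mean at most $nr$ and variance at most $t_n^2nr=n^{-1/3}(nr)^2$. The sum $\sum_i|w_iu_i|\mathbf 1(|u_i|>t_n)$ has mean at most $n^{-1/3}nr/t_n=n^{-1/6}\sqrt{nr}$. Applying Cauchy–Schwarz to the terms with $|u_i|\le t_n$, we obtain
$$
\sum_iw_iu_i\le\sqrt{nr}\,\{1+O_p(n^{-1/6})\}.
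$$
This is below $(1+n^{-1/7})\sqrt{nr\widehat v}$ with probability tending to one.

For the sampling term, put $\sigma_n^2=\sum_iw_i^2\mathbb E(\varsigma_i^2\mid\mathcal F)$. Given $\mathcal F$, the sum $\sum_iw_i^2U_i^2$ has mean at least $\sigma_n^2$ and variance at most
$$
n^{-4/3}\sum_i\mathbb E(U_i^4\mid\mathcal F)=O_p(n^{-1/3}).
$$
With (S5), this gives $\widehat\sigma\ge\max(1,\sigma_n)-o_p(1)$.

Fix $\varepsilon\in(0,1)$ and put $z=(1-\varepsilon)z_{1-\alpha}$. Outside an event of vanishing probability, rejection implies
$$
\sum_iw_i\varsigma_i>z\max(1,\sigma_n).
$$
On $\{\sigma_n^2\le\alpha z^2\}$, Chebyshev's inequality bounds the conditional probability of this event by $\alpha$. On the complement, the Lyapunov ratio $\sigma_n^{-4}\sum_iw_i^4\mathbb E(\varsigma_i^4\mid\mathcal F)$ is $O_p(n^{-1/3})$. The Berry–Esseen theorem then bounds the conditional probability by $1-\Phi(z)+o_p(1)$. Take expectations and let $\varepsilon\to0$.

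**The weight cap.** The conditions on $X$ give $\max_i\Pi_{ii}=o_p(n^{-2/3})$, and $|(\Pi H)_i|\le\Pi_{ii}^{1/2}\|H\|$. The cap therefore holds with probability tending to one if $\max_i|H_i|=O_p(n^{1/8})$, $\|H\|=O_p(\sqrt n)$, and $\|(I-\Pi)H\|/\sqrt n$ has a positive limit in probability. The arguments below establish these three properties for both kinds of scores.

**(b) Consistency.** Truncation preserves $L^2$ consistency. Independence of the auxiliary sample and Markov's inequality then give
$$
n^{-1}\sum_i\{H_i-m_t(X_i)-u_i\}^2\to0
$$
in probability. Since $\mathbb E(u_i\mid X_i)=0$, it follows that $\|(I-\Pi)H-u\|=o_p(\sqrt n)$.

In the reduced-form model, $\mathbb E(u_iU_i)=\mathbb Eu_i^2=\Gamma(b)v_M$. Hence $S/\sqrt n\to\sqrt{\Gamma(b)v_M}$ in probability. The cap holds with probability tending to one, and then $\widehat\sigma=O_p(n^{1/6})$. So the right side of (8), divided by $\sqrt n$, tends to $\sqrt{rv_M}$. Proposition 1 gives $\Gamma(b)>r$, which proves the claim.

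**(c) Score estimation.** Write $P_{n,\lambda}$ for the law of the sample, and $s_Y$ for the score of $\epsilon_Y$. We first work under $P_{n,0}$. There $\widehat e=(I-\Pi)\epsilon_Y$, so $n^{-1}\sum_i|\widehat e_i-\epsilon_{Y,i}|=O_p(n^{-1/2})$.

Let $k_z\in\mathcal H$ be the kernel function at $z$. Then $h(z)^2=\langle h\otimes h,k_z\otimes k_z\rangle$ and $h'(z)=\langle h,\partial_zk_z\rangle$. Both $k_z\otimes k_z$ and $\partial_zk_z$ are bounded Lipschitz functions of $z$ with values in a Hilbert space. Their averages over the residuals are therefore within $O_p(n^{-1/2})$ of their expectations at $\epsilon_Y$. Uniformly in $h\in\mathcal H$,
$$
\Big|\frac1n\sum_ih(\widehat e_i)^2-\mathbb Eh(\epsilon_Y)^2\Big|+\Big|\frac1n\sum_ih'(\widehat e_i)-\mathbb Eh'(\epsilon_Y)\Big|
\le O_p(n^{-1/2})(1+\|h\|_{\mathcal H}^2). \tag{S6}
$$

Let $\|\cdot\|_2$ be the $L^2$ norm under the law of $\epsilon_Y$. Integration by parts gives $\mathbb E\{h(\epsilon_Y)^2-2h'(\epsilon_Y)\}=\|h-s_Y\|_2^2-J_Y$. Comparing (9) at $\widehat s$ and at a fixed $h_0\in\mathcal H$ yields
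$$
\|\widehat s-s_Y\|_2^2+\{n^{-1/4}-O_p(n^{-1/2})\}\|\widehat s\|_{\mathcal H}^2\le\|h_0-s_Y\|_2^2+o_p(1).
$$
The space $\mathcal H$ is dense in $L^2$. Hence $\|\widehat s-s_Y\|_2=o_p(1)$ and $\|\widehat s\|_\infty\le\|\widehat s\|_{\mathcal H}=o_p(n^{1/8})$.

By (S6), the mean square of $\widehat s-h_0$ over the residuals is $\|s_Y-h_0\|_2^2+o_p(1)$. By the Lipschitz property of $h_0$ and the law of large numbers, the mean square of $h_0(\widehat e_i)-s_Y(\epsilon_{Y,i})$ has the same limit. Since $h_0$ is arbitrary,
$$
n^{-1}\sum_i\{H_i-s_Y(\epsilon_{Y,i})\}^2=o_p(1).
$$
The projection under $\Pi$ of the vector of true scores has norm $O_p(1)$. Thus $\|w-w^\circ\|=o_p(1)$, where $w_i^\circ=s_Y(\epsilon_{Y,i})/\sqrt{nJ_Y}$, and the cap holds with probability tending to one.

**Local power.** Under $P_{n,0}$, the $U_i$ are independent of $(\epsilon_{Y,j},X_j)_{j\le n}$. The conditional variance of $\sum_i(w_i-w_i^\circ)U_i$ is therefore $v_M\|w-w^\circ\|^2$. With (S5), we obtain
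$$
S/\sqrt{v_M}=\Xi_n+o_p(1),\qquad \widehat\sigma^2=v_M+o_p(1),\qquad
\Xi_n=\frac{\sum_iU_is_Y(\epsilon_{Y,i})}{\sqrt{nv_MJ_Y}} .
$$

Finite Fisher information and $\mathbb EU^2<\infty$ make the slope family differentiable in quadratic mean, with score $Us_Y(\epsilon_Y)$. Its log likelihood ratio is therefore $\lambda\Xi_n-\lambda^2/2+o_p(1)$ (van der Vaart, 1998, Theorem 7.2). By contiguity and Le Cam's third lemma, the approximations above persist under $P_{n,\lambda}$, and $\Xi_n$ converges to $N(\lambda,1)$. The standardized threshold in (8) tends to $c+z_{1-\alpha}$, which proves (10).

For $H=Z$, the statistic $\Xi_n$ is replaced by $\sum_iU_i\epsilon_{Y,i}/\sqrt{nv_Mv_Y}$. Its covariance with $\Xi_n$ is $J^{-1/2}$, which gives the OLS limit.

**The power envelope.** Let $0\le c'<c$, or $c'=0$ if $c=0$. Under $P_{n,c'}$ the standardized bias is $c'/\sqrt{nJ}$, so Lemma S1 gives $n\Gamma(b)\to c'^2$, with $\Gamma(b)=0$ when $c'=0$. The law of one observation thus belongs to $\mathcal P(c^2/n)$ for large $n$.

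The Neyman–Pearson lemma for $P_{n,c'}$ against $P_{n,\lambda}$, together with the likelihood expansion, bounds the limiting power of any test of asymptotic level $\alpha$ by $\Phi(\lambda-c'-z_{1-\alpha})$. Letting $c'\uparrow c$ completes the proof. ∎
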